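# Sample Complexity for Winner Prediction from the Majority Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many voting rules look only at the head-to-head contests between candidates. With $n$ voters and $m$ candidates, a poll of $O(\varepsilon^{-2}\log m)$ votes estimates all these contests to within $\varepsilon n$. We ask how many votes are needed to predict the winner under every such rule when the margin of victory is at least $\varepsilon n$, and whether running the election on the sample is the best way to do it.

For rules that depend on the weighted majority graph, the worst-case sample complexity is $\Theta(m/\varepsilon^2)$. For rules that depend only on who beats whom, running the election on the sample still needs $\Theta(m/\varepsilon^2)$ votes. However, $O(m^{2/3}/\varepsilon^2)$ votes suffice if each candidate is first given a small random handicap. The exponent $2/3$ is optimal: we match the bound up to a constant factor for $\varepsilon\le c/\sqrt m$, and up to a factor $m^{o(1)}$ for $\varepsilon\le(\ln m)^{-12}$.

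## 1 Introduction

An election on ranked votes contains a two-way contest for each pair of candidates. The results of these contests form the *majority graph*, and their margins form the *weighted majority graph*. Many voting rules use nothing else. Copeland, Slater, Banks and the other tournament solutions depend only on the majority graph. Such rules are called *majoritarian*. Borda, maximin, Kemeny, Schulze and ranked pairs depend only on the weighted majority graph. Such rules are called *pairwise*. This classification is due to [Fishburn, 1977].

Suppose that a pollster wants to predict the winner, and knows that at least $\varepsilon n$ votes would have to change to alter it. Bhattacharyya and Dey [2015] introduced this problem. For maximin and Copeland, they showed that the winner of a sample of size $\mathrm{polylog}(m)/\varepsilon^2$ is a reliable prediction. Both proofs estimate the weighted majority graph and then apply a structural lemma about the particular rule. One may wonder whether those lemmas are needed, since the estimates are already more accurate than the margin of victory. This leads to our question:

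> How many votes must be sampled if all we know about the rule is that it depends on the head-to-head contests? Is the winner of the sample then the best prediction?

The difficulty is that a small error in every contest need not be explainable by a small number of changed votes. The same changed votes have to account for all the errors at once.

### 1.1 Our Contributions

We work with the following problem from [Bhattacharyya and Dey, 2015].

**Definition 1** ($(\varepsilon,\delta)$-winner determination). An algorithm may query votes of an $n$-voter election whose margin of victory is at least $\varepsilon n$. It must name the winner with probability at least $1-\delta$. The least number of queries that suffices is the *sample complexity*.

- For pairwise rules, the worst-case sample complexity is $\Theta((m+\log\frac1\delta)/\varepsilon^2)$.

- Every majoritarian rule has sample complexity $O((m^{2/3}+\log\frac1\delta)/\varepsilon^2)$. The algorithm draws a uniform handicap $u_x\in[0,\varepsilon/12]$ for each candidate. It declares that $x$ beats $y$ when the normalized sample margin of $x$ over $y$, plus $u_x-u_y$, is positive. With probability at least $1-\delta$, the result is *exactly* the majority graph of an election within $\varepsilon n$ votes of the true one.

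- No algorithm improves the exponent $2/3$, and the winner of the sample does not attain it. The usual way of polling is therefore suboptimal by a factor of order $m^{1/3}$.

| Rules | Algorithm | Upper bound | Lower bound |
|---|---|---|---|
| Pairwise | Best possible | $O(m/\varepsilon^2)$, Theorem 5 | $\Omega(m/\varepsilon^2)$, Theorem 1 |
| Majoritarian | Winner of the sample | $O(m/\varepsilon^2)$, Theorem 5 | $\Omega(m/\varepsilon^2)$, Theorem 4 |
| Majoritarian | Best possible | $O(m^{2/3}/\varepsilon^2)$, Theorem 6 | $\Omega(m^{2/3}/\varepsilon^2)^\dagger$, Theorem 2 |

**Table 1.** Worst-case sample complexity for constant $\delta$. †For $\varepsilon\le c/\sqrt m$. Theorem 3 gives $m^{2/3-o(1)}/\varepsilon^2$ for all $\varepsilon\le(\ln m)^{-12}$.

Our results concern large electorates. The upper bounds assume $n\ge 8m^4/\varepsilon$, and the lower bounds hold for all sufficiently large $n$. The rules in the lower bounds are constructed for the purpose and may depend on the parameters. Each is Copeland's rule with a suitable tie-breaking rule, so it is Condorcet consistent. The majoritarian ones are also monotone.

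### 1.2 Related Work

Bhattacharyya and Dey [2015, 2021] analyze specific rules and prove a lower bound of order $\varepsilon^{-2}\log m$ for all Condorcet consistent rules. The upper bound in [Bhattacharyya and Dey, 2015] for a general homogeneous rule is $O(m!^2\varepsilon^{-2}\log(m!/\delta))$. Their analysis of Copeland concerns a winner with a strict lead in score, whereas our hard elections are decided by the tie-breaking rule. Later work treats district-based elections [De et al., 2026]. Micha and Shah [2020] and Iceland et al. [2024] consider predicting one rule by applying another rule to the sample. We know of no earlier bounds specific to the pairwise or majoritarian class. The margins of victory for tournament solutions in [Brill et al., 2019] count changes to single edges rather than to votes.

McGarvey [1953] showed that every tournament is a majority graph. Alon [2002] showed that all normalized margins can be made $\Omega(1/\sqrt m)$, and that this is optimal. Our Lemma 1(b) is a weighted form of his theorem, proved by dualizing the mixed-norm inequality of [Littlewood, 1930]. Together with a union bound, it would give Theorem 5 with an extra logarithm. Our main contributions are the exponent $2/3$ and the lower bounds.

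Randomly shifting a threshold before rounding is a familiar device, used for example in replicable learning [Impagliazzo et al., 2022]. Lemma 6 adapts the net-and-residual argument for random hyperplane tessellations, where a cubic dependence on the accuracy also occurs [Oymak and Recht, 2015; Dirksen et al., 2022].

**Organization.** Section 2 fixes notation and tools. Sections 3 and 4 prove the lower and upper bounds, and can be read independently. Section 5 lists open questions.

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/3$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *sign matrix* has entries $\pm1$. A *net* of a set is always a subset of it.

### 2.1 Voting and Voting Rules

We identify a vote with the skew-symmetric matrix $\sigma$ that has $\sigma_{xy}=1$ when $x$ is ranked above $y$. For an election $V$ with $n$ votes, let $D_V$ be the average of these matrices. Thus $nD_V$ is the weighted majority graph. A rule is *pairwise* if its winner is determined by $n$ and $D_V$. It is *majoritarian* if its winner is determined by the sign pattern of $D_V$.

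An election is *near* $V$ if it is obtained by changing fewer than $\varepsilon n$ votes of $V$. The margin of victory is at least $\varepsilon n$ exactly when all elections near $V$ have the same winner.

A *Copeland winner* maximizes the number of contests won, with ties counting one half. A *Copeland refinement* is a rule that always elects a Copeland winner. Every majoritarian Copeland refinement is monotone: raising the winner in a vote either preserves the majority graph or makes that candidate the only Copeland winner.

### 2.2 The Polytope of Margins

Let $K$ be the convex hull of all votes. Reversing a vote shows that $K=-K$. Changing a fraction $t$ of the votes moves $D_V$ by an element of $2tK$.

**Lemma 1.**
(a) *If $u\in[0,1]^m$, then the matrix $(u_x-u_y)$ lies in $K$.*
(b) *If every row of an $m\times m$ matrix $F$ has Euclidean length at most $1$, then $F-F^T\in14K$.*

*Proof.* For disjoint sets $S,T$ of candidates, let $E_{S,T}=1_S1_T^T-1_T1_S^T$. This is the average of a vote $S\succ T\succ\text{rest}$ and the vote $\text{rest}\succ S\succ T$ with the order inside each part reversed. So $E_{S,T}\in K$. Part (a) follows by averaging $E_{\{u>t\},\{u\le t\}}$ over $t\in[0,1]$.

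For sign vectors $a,b$, group the candidates by the pair $(a_x,b_x)$. This expresses $ab^T-ba^T$ as a sum of four matrices $2E_{S,T}$, so it lies in $8K$. By convexity, the same holds for $a\in[-1,1]^m$.

Let $b$ be a uniform sign vector. The vectors $\mathbb E[\varphi(b)b]$ with $|\varphi|\le1$ form a compact convex set. Its support function is $\mathbb E|\langle v,b\rangle|\ge\|v\|_2/\sqrt3$, by Khintchine's inequality. So it contains the ball of radius $1/\sqrt3$. Applying this to each row gives $F=\sqrt3\,\mathbb E[a(b)b^T]$ with $a(b)\in[-1,1]^m$. Hence $F-F^T\in8\sqrt3K\subseteq14K$. ∎

For the lower bounds, we fix disjoint sets $X,Y$ of $h$ candidates each. The *block* of a matrix is its $X\times Y$ submatrix, and a *cell* is an element of $X\times Y$. The block of an election $V$ is that of $D_V$. Let $K_0$ be the set of blocks of members of $K$. It contains the indicator of every rectangle, so convexity and Lemma 1(b) give

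$$uw^T\in4K_0\quad\text{for }u,w\in[-1,1]^h,\qquad K_0\subseteq[-1,1]^{X\times Y}\subseteq14\sqrt h\,K_0.\tag{1}$$

### 2.3 Concentration and Covering Bounds

Besides the Chernoff and Hoeffding bounds, we use the following standard facts [Boucheron et al., 2013; Vershynin, 2018].

- **Bounded differences.** If $\Phi$ depends on $t$ independent variables, each of which can change it by at most $1$, then each tail at distance $s$ from the mean has probability at most $e^{-2s^2/t}$. Consequently, the Hamming distance to an event of probability at least $1/2$ is at least $s$ with probability at most $2e^{-s^2/t}$.
- **Gaussian concentration.** For an $L$-Lipschitz function of a standard Gaussian vector, each such tail has probability at most $e^{-s^2/(2L^2)}$.
- **Random matrices.** A uniform $s\times d$ sign matrix has norm at most $C(\sqrt s+\sqrt d+t)$, except with probability $2e^{-t^2}$.
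- **Dudley's bound.** If $T\subseteq\{\pm1\}^t$ has VC dimension at most $d$, then $\mathbb E\max_{v\in T}\langle\xi,v\rangle\le C\sqrt{dt}$. Here $\xi$ is a uniform sign vector or a standard Gaussian vector.
- **Sudakov's bound.** A compact set $T$ has a Euclidean net of radius $r$ and size at most $\exp(C(\mathbb E\max_{v\in T}\langle\xi,v\rangle)^2/r^2)$, where $\xi$ is standard Gaussian.
- **Symmetrization and contraction.** For independent $\zeta_j$ and independent uniform signs $\xi_j$, we have $\mathbb E\sup_f\sum_j(f(\zeta_j)-\mathbb Ef(\zeta_j))\le2\,\mathbb E\sup_f\sum_j\xi_jf(\zeta_j)$. For $L$-Lipschitz functions $\varphi_j$, we have $\mathbb E\sup_{v\in T}\sum_j\xi_j\varphi_j(v_j)\le L\,\mathbb E\sup_{v\in T}\langle\xi,v\rangle$.

**Lemma 2.** *Let $h\ge2$.*
(a) *For any cells $e_1,\dots,e_t$ and $\xi$ as in Dudley's bound, $\mathbb E\max_{A\in K_0}\sum_j\xi_jA_{e_j}\le C\sqrt{ht}$.*
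(b) *For $s>0$, the set $K_0$ has a Frobenius net of radius $sh$ and size at most $\exp(Ch/s^2)$.*
(c) *For $0<s\le1$, it has an entrywise net of radius $s$ and size at most $\exp(Ch\ln^2h/s^2)$.*

*Proof.* Any $2h$ distinct cells, viewed as edges on $X\cup Y$, contain a cycle. No vote orients a cycle cyclically, so the blocks of votes have VC dimension below $2h$. Dudley's bound gives (a), and Sudakov's bound then gives (b).

For (c), Hoeffding's bound shows that every member of $K_0$ is entrywise within $s$ of an average of $\lceil C\ln h/s^2\rceil$ blocks of votes. There are at most $(2h)!$ such blocks. ∎

## 3 Results on Lower Bounds

In this section, $m$ exceeds a large absolute constant and $n$ is sufficiently large. Except in Section 3.4, $h$ is the largest power of two with $2h+3\le m$.

Fix three candidates $a_1,a_2,a_3$ outside $X\cup Y$. For a set $\mathcal R$ of blocks, define a Copeland refinement $r_{\mathcal R}$ as follows. It elects $a_2$ if the Copeland winners are exactly $a_1,a_2,a_3$ and the block lies in $\mathcal R$. Otherwise, it elects the first Copeland winner in a fixed order that starts with $a_1$. This rule is pairwise. It is majoritarian if membership in $\mathcal R$ depends only on the sign pattern.

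All our vote distributions place $a_1,a_2,a_3$ on top, in a uniformly random cyclic rotation. By randomizing the order of the other candidates, we can obtain any mean block in $K_0$.

**Observation 1.** *Let $\mu$ be such a distribution with mean block $A$, and let $\varepsilon\le1/20$. Suppose that the empirical distribution of $V$ is within total variation distance $\varepsilon/2$ of $\mu$. Then every election near $V$ has its block in $A+3\varepsilon K_0$, and its Copeland winners are exactly $a_1,a_2,a_3$.*

Indeed, its margin matrix differs from the mean of $\mu$ by an element of $3\varepsilon K$. Under $\mu$, the three candidates form a cycle with margins $1/3$ and beat everyone else with margin $1$.

For $N\ge100$, fix a code $\Gamma\subseteq\{\pm1\}^N$ with at least $e^{N/8}$ words and pairwise Hamming distances at least $N/4$. A greedy choice gives such a code. The next lemma reduces our task to separating sets of matrices.

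**Lemma 3.** *Let $Z_1,\dots,Z_N\in K_0$, let $B\in\Lambda K_0$ with $\Lambda\ge1$, and let $0<\theta\le1$. For $z\in\Gamma$, put*
$$S_z=\frac1N\sum_iz_iZ_i,\qquad\mathcal A_z=B+S_z+\theta K_0.$$
*Suppose that $\varepsilon\le\theta/(20\Lambda)$ and that the sets $\mathcal A_z$ are disjoint. Then some pairwise Copeland refinement has sample complexity $\Omega((\theta^2N+\log\frac1\delta)/\varepsilon^2)$. If no sign pattern occurs in two of the sets, the rule can be taken majoritarian.*

*Proof.* Let $\gamma=6\varepsilon/\theta$, so that $\gamma<1$ and $\gamma B\in K_0$. Let $\nu_z$ give probability $(1+\gamma sz_i)/(2N)$ to $(i,s)\in[N]\times\{\pm1\}$. To draw a vote from $\mu_z$, first draw $(i,s)$ from $\nu_z$. Then, by a fair coin, draw from a fixed distribution with mean block $sZ_i$ or from one with mean block $\gamma B$. The mean block of $\mu_z$ is $\frac\gamma2(B+S_z)$.

Let $V$ consist of $n$ independent votes from $\mu_z$. With probability at least $0.99$, Observation 1 applies, and all elections near $V$ have blocks in $\frac\gamma2\mathcal A_z$.

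Given $f:\Gamma\to\{\pm1\}$, let $\mathcal R$ be the union of the sets $\frac\gamma2\mathcal A_z$ with $f(z)=-1$. In the majoritarian case, add all matrices with the same sign patterns. On the event above, $V$ has margin of victory at least $\varepsilon n$ under $r_{\mathcal R}$, and its winner reveals $f(z)$. Each new query returns an independent vote from $\mu_z$. Hence an algorithm with $q$ queries lets us guess $f(z)$ from $q$ samples of $\nu_z$, with success probability at least $0.66$.

Let $L_z$ be the density of $\nu_z^{\otimes q}$ with respect to the uniform distribution, and let $\mathbb E_0$ denote expectation under the latter. Then $\mathbb E_0L_z^2=(1+\gamma^2)^q$. For uniform $z$, the best success probability is
$$\frac12+\frac12\,\mathbb E_0\Big|\frac1{|\Gamma|}\sum_zf(z)L_z\Big|.$$
Choose $f$ uniformly at random. By Cauchy–Schwarz, the average of this quantity is at most $\frac12+\frac12\sqrt{(1+\gamma^2)^q/|\Gamma|}$. For $q=\lfloor N/(16\gamma^2)\rfloor$, this is at most $\frac12+\frac12e^{-N/32}<0.66$. So some $f$ requires more than $q$ queries.

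Finally, every Copeland refinement agrees with majority rule when two fixed candidates occupy the top two places of every vote. The bound $\Omega(\varepsilon^{-2}\log\frac1\delta)$ for majority [Canetti et al., 1995; Bhattacharyya and Dey, 2015] therefore applies as well. ∎

### 3.1 Pairwise Voting Rules

We first show that a random sum of rank-one matrices is far, in many cells, from every member of a suitable multiple of $K_0$.

**Lemma 4.** *There are constants $\rho,p\in(0,1)$ with the following property. Let $U$ be an $h\times N$ sign matrix and put $k=hN/\|U\|^2$. Let $W$ be a uniform $h\times N$ sign matrix, and put $G=UW^T/\sqrt N$. Except with probability $2e^{-h/4096}$, if $\|G\|_F\le4h$, then every $M\in\rho\sqrt k\,K_0$ differs from $G$ by at least $p$ in at least $ph^2$ cells.*

*Proof.* Let $\phi$ clip each entry to $[-1,1]$. Each entry of $G$ has second moment $1$ and fourth moment at most $3$. Since $\min(t^2,1)\ge t^2-t^4/4$, we have $\mathbb E\min(G_e^2,1)\ge1/4$. The columns of $G$ are independent, so except with probability $e^{-h/32}$,
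$$\langle G,\phi(G)\rangle\ge\sum_e\min(G_e^2,1)\ge h^2/8.$$

Take a Frobenius net of $\rho\sqrt kK_0$ of radius $h/128$. For small $\rho$, Lemma 2(b) bounds its size by $e^{hk/4096}$. For a net point $P$, the quantity $\langle G,\phi(P)\rangle$ is linear in $W$. Its squared coefficients sum to at most $h^2\|U\|^2/N=h^3/k$. So it exceeds $h^2/32$ with probability at most $e^{-hk/2048}$. Since $k\ge1$, this happens for no net point, except with probability $e^{-h/4096}$.

On these events, if $\|G\|_F\le4h$, every $M\in\rho\sqrt kK_0$ satisfies
$$\langle G,\phi(M)\rangle\le h^2/32+4h\cdot h/128=h^2/16.$$
Cauchy–Schwarz now gives $\|\phi(G)-\phi(M)\|_F\ge h/64$. The entries of this difference have absolute value at most $2$. With $p=2^{-15}$, at least $ph^2$ of them must therefore have absolute value at least $p$. Clipping does not increase differences, so the claim follows. ∎

**Lemma 5.** *Let $\theta=\rho/32$ and $100\le N\le h/10^4$. There are $Z_1,\dots,Z_N\in\frac12K_0$ such that, for distinct $z,z'\in\Gamma$, every member of $S_z+\theta K_0$ differs from every member of $S_{z'}+\theta K_0$ by at least $p/(8\sqrt N)$ in at least $ph^2$ cells.*

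*Proof.* Let $u_1,\dots,u_N$ be distinct columns of a Hadamard matrix of order $h$. Let $w_1,\dots,w_N$ be independent uniform sign vectors, and put $Z_i=u_iw_i^T/8$. By (1), $Z_i\in\frac12K_0$.

Suppose that $z,z'$ differ on a set $I$ of $k\ge N/4$ coordinates. Then
$$S_z-S_{z'}=\frac{\sqrt k}{4N}\,G,\qquad G=\frac1{\sqrt k}\sum_{i\in I}z_iu_iw_i^T.$$
The matrix with columns $z_iu_i$, $i\in I$, has squared norm $h$, and $\|G\|_F=h$. So Lemma 4 applies with this value of $k$. It shows that $S_z-S_{z'}$ differs from every member of $\frac{\rho k}{4N}K_0\supseteq2\theta K_0$ by at least $\frac{p\sqrt k}{4N}\ge\frac p{8\sqrt N}$ in at least $ph^2$ cells. The probability that this fails for some pair is at most $4^N\cdot2e^{-h/4096}<1$. ∎

**Theorem 1.** *For $\varepsilon\le c$, some pairwise Copeland refinement has sample complexity $\Omega((m+\log\frac1\delta)/\varepsilon^2)$.*

*Proof.* Apply Lemmas 5 and 3 with $N=\lfloor h/10^4\rfloor$, $B=0$ and $\Lambda=1$. ∎

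### 3.2 Majoritarian Voting Rules

A majoritarian rule sees only signs. We choose the offset $B$ so that the differences in Lemma 5 always change a sign.

**Lemma 6.** *There is a constant $C_0$ such that, for $C_0h^{-1/3}\le\kappa\le1$, some $B\in[-1,1]^{X\times Y}$ has the following property. If $A,A'\in K_0$ differ by at least $\kappa$ in at least $ph^2$ cells, then $B+A$ and $B+A'$ have opposite signs in some cell.*

*Proof.* Choose the entries of $B$ independently and uniformly from $[-1,1]$. Put $\tau=\kappa/8$ and $\beta=p/100$. Take a Frobenius net of $K_0$ of radius $\beta\tau h$ and size at most $\exp(Ch/\tau^2)$. For $A\in K_0$ within this radius of a net point $P$, define
$$f_{A,P}(e)=\min(1,|A_e-P_e|/\tau).$$
By Cauchy–Schwarz, $\sum_ef_{A,P}(e)\le\beta h^2$.

Fix net points $P,P'$ that differ by at least $6\tau$ in at least $ph^2/2$ cells. From those cells, form $t=\lfloor ph^2/(2g)\rfloor$ disjoint groups of size $g=\lceil1/\tau\rceil$. For large $C_0$, we have $tg\ge ph^2/4$ and $t\ge p\tau h^2/8$. In particular, $t$ exceeds any required constant multiple of $h/\tau^2$.

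Call a cell of a group a *hit* if $|B_e+(P_e+P'_e)/2|\le\tau$. Hits occur independently with probability $\tau$. At a hit, $B+P$ and $B+P'$ have opposite signs and absolute values at least $2\tau$.

Let $\zeta_j$ be a uniformly chosen hit of group $j$. If there is none, let it be a dummy cell on which all the functions $f$ vanish. The $\zeta_j$ are independent, and each is a real cell with probability at least $1-1/e$. By symmetry, each cell is chosen with probability at most $1/g$. Hence
$$\mathbb E\sum_jf_{A,P}(\zeta_j)\le\beta h^2/g\le t/25.$$
Symmetrization, contraction and Lemma 2(a) give
$$\mathbb E\sup_A\sum_jf_{A,P}(\zeta_j)\le\frac t{25}+\frac{C\sqrt{ht}}\tau\le\frac{2t}{25}.$$
By bounded differences, the following hold except with probability $3e^{-t/40}$: this supremum is at most $t/5$, so is the one for $P'$, and at least $t/2$ groups contain a hit. A union bound gives a matrix $B$, and choices of hits, for which this holds for all such pairs $P,P'$.

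Now let $A,A'$ be as in the statement, with nearest net points $P,P'$. At most $\beta h^2$ cells have $|A_e-P_e|\ge\tau$, and likewise for $A',P'$. So $P,P'$ is one of the pairs considered. Since $t/2>2t/5$, some chosen hit has both $f_{A,P}<1$ and $f_{A',P'}<1$. There, $B+A$ and $B+A'$ have opposite signs. ∎

**Theorem 2.** *For $\varepsilon\le c/\sqrt m$, some majoritarian Copeland refinement has sample complexity $\Omega((m^{2/3}+\log\frac1\delta)/\varepsilon^2)$.*

*Proof.* Apply Lemma 5 with $N=\lfloor(p/(8C_0))^2h^{2/3}\rfloor$, and Lemma 6 with $\kappa=p/(8\sqrt N)$. The sets $S_z+\theta K_0$ lie in $K_0$, so no two sets $\mathcal A_z$ share a sign pattern. By (1), Lemma 3 applies with $\Lambda=14\sqrt h$. ∎

### 3.3 Larger Margins of Victory

The restriction on $\varepsilon$ in Theorem 2 comes from the cost of realizing an offset with independent entries. We now build a much cheaper offset, one scale at a time.

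Put $\lambda=\lceil\ln h\rceil$. Call an $s\times d$ sign matrix *flat* if its squared norm is at most $C_1s\lambda$, where $C_1$ is a large constant. Deleting or negating columns preserves flatness. For each $d\le h$, there is an $h\times d$ sign matrix $U^{(d)}$ in which every set of $s\ge d$ rows is flat. This follows from the random matrix bound with $t^2=3s\lambda$ and a union bound over sets of rows.

**Lemma 7.** *There is a constant $c_0\in(0,1)$ with the following property. Let $U$ be a flat $s\times d$ matrix, let $v\in[-1,1]^s$, and let $0<\omega\le1$. Let $g\in\mathbb R^d$ be standard Gaussian. Except with probability $\exp(-c\omega^4d/\lambda)$, at least $c_0\omega s$ coordinates of $Ug/\sqrt d-v$ have absolute value at most $\omega/4$.*

*Proof.* Sum the function $r\mapsto\max(0,1-4|r|/\omega)$ over the coordinates. Each coordinate of $Ug/\sqrt d$ is standard normal, so the sum has mean at least $2c_0\omega s$ for a suitable $c_0$. Its Lipschitz constant in $g$ is at most
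$$\frac{4\sqrt s\,\|U\|}{\omega\sqrt d}\le\frac{Cs}\omega\sqrt{\lambda/d}.$$
Gaussian concentration gives the claim. ∎

Let $J$ be the largest integer with $(c_0/\lambda)^Jh\ge\lambda^{2J+9}$. Then $J=o(\lambda)$ and $\lambda^J=h^{1/3-o(1)}$.

**Lemma 8.** *There is $B\in\lambda^7K_0$ such that, for every $A\in K_0$, at least $h/2$ columns of $B+A$ each contain at least $\lambda^{2J}$ entries of absolute value at most $\lambda^{-J}$.*

*Proof.* We construct $B_1,\dots,B_J\in12\lambda^6K_0$ with the following invariant. For every $A\in K_0$, all but at most $jh/\lambda$ columns of $A+B_1+\dots+B_j$ contain at least $(c_0/\lambda)^jh$ entries of absolute value at most $\lambda^{-j}$. This is trivial for $j=0$. For $j=J$, it proves the lemma with $B=\sum_jB_j$.

Given the first $j-1$ matrices, put $d=\lambda^{2j+9}$ and
$$B_j=\lambda^{1-j}U^{(d)}W^T/\sqrt d,$$
where $W$ is a standard Gaussian $h\times d$ matrix. With probability $1-o(1)$, its entries have absolute value at most $3\sqrt\lambda$. In that case, (1) gives $B_j\in12\lambda^6K_0$.

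Take an entrywise net of $K_0$ of radius $\lambda^{-j}/2$ and size at most $\exp(Ch\lambda^{2j+2})$. Fix a net point $P$ and a column that satisfies the invariant for $P$ at stage $j-1$. It has at least $d$ small entries, by the choice of $J$. Apply Lemma 7 to their rows, with $\omega=1/\lambda$ and with $v$ given by $-\lambda^{j-1}(P+B_1+\dots+B_{j-1})$. Except with probability $\exp(-c\lambda^{2j+4})$, adding $B_j$ leaves at least $(c_0/\lambda)^jh$ entries of absolute value at most $\lambda^{-j}/4$.

Different columns use independent rows of $W$. So more than $h/\lambda$ of them fail with probability at most $2^h\exp(-ch\lambda^{2j+3})$. A union bound over the net gives a suitable $B_j$, and the invariant for all $A$ follows by approximation. ∎

**Theorem 3.** *For $\varepsilon\le(\ln m)^{-12}$, some majoritarian Copeland refinement has sample complexity at least $m^{2/3-o(1)}/\varepsilon^2$.*

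*Proof.* Take $B$ from Lemma 8, and put $N=\lambda^{2J-4}$, $\kappa=\lambda^{-J}$ and $\theta=\lambda^{-4}$. Let $Z_i=u_iw_i^T/\lambda$, where the $u_i$ are the columns of $U^{(N)}$ and the $w_i$ are independent standard Gaussian vectors. With probability $1-o(1)$, all $Z_i$ lie in $\frac12K_0$. Take an entrywise net of $\theta K_0$ of radius $\kappa$ and size at most $\exp(ChN/\lambda^2)$.

Fix net points $P,Q$ and words $z,z'\in\Gamma$ at distance $k\ge N/4$. The matrices $S=(S_z+S_{z'})/2$ and $\Delta=(S_z-S_{z'})/2$ involve disjoint sets of the $w_i$, so they are independent. The entries of $\Delta$ have standard deviation $\eta=\sqrt k/(\lambda N)\ge\lambda\kappa/2$.

Condition on a value of $S$ in $\frac12K_0$. Lemma 8 gives $h/2$ columns, each with at least $N$ cells where $|B+S+P|\le\kappa$. In each column, apply Lemma 7 to $\Delta/\eta$ on these cells. Take $d=k$ and $\omega=1$, and let $v$ be a sign vector agreeing with the signs of $Q$. The columns are independent, so except with probability $\exp(-chN/\lambda)$, some cell $e$ satisfies
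$$|(B+S+P)_e|\le\kappa,\qquad|(\Delta+Q)_e|\ge3\eta/4>3\kappa.$$
By a union bound, we can choose $Z_1,\dots,Z_N\in\frac12K_0$ so that such a cell exists for all $P,Q$ and all distinct $z,z'$.

Now take one matrix from $\mathcal A_z$ and one from $\mathcal A_{z'}$. Their half-sum lies in $B+S+\theta K_0$, and their half-difference lies in $\Delta+\theta K_0$. By approximation, there is a cell where the half-sum has absolute value at most $2\kappa$ and the half-difference has absolute value greater than $2\kappa$. The two matrices have opposite signs there. Lemma 3 applies with $\Lambda=\lambda^7$, and $\theta^2N=m^{2/3-o(1)}$. ∎

### 3.4 Running the Election on the Sample

**Theorem 4.** *Let $\varepsilon\le c$ and $C\le\ell\le cm/\varepsilon^2$. There are a majoritarian Copeland refinement and an election with margin of victory at least $\varepsilon n$ such that the winner of $\ell$ votes, drawn uniformly with replacement, is wrong with probability at least $2/3$.*

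*Proof.* We choose a large constant $L$, then a small constant $\beta$, and then small constants $\alpha,\eta$. Put $h=\min\{\lfloor(m-3)/2\rfloor,\lfloor\alpha^2\ell\rfloor\}$. The constants in the statement are chosen last, so that $h$ is large and $6\varepsilon\sqrt\ell\le\eta\sqrt h$.

A *noise vote* is formed from independent uniform $u\in\{\pm1\}^X$, $w\in\{\pm1\}^Y$ and $s\in\{\pm1\}$. It orders $X\cup Y$ as
$$\{u=1\}\succ\{w=1\}\succ\{u=-1\}\succ\{w=-1\},$$
reversed if $s=-1$. Its block has entries $\frac s2(1+u_x-w_y+u_xw_y)$.

Let $B$ have independent entries uniform in $[-L,L]$, and put $\pi=7L\sqrt{h/\ell}\le7L\alpha$. To draw from $\mu_B$, draw a noise vote and, with probability $\pi$, replace it by a vote with mean block $B/(14L\sqrt h)$. This is possible by (1). The mean block of $\mu_B$ is $B/(2\sqrt\ell)$.

The block of a sample of size $\ell$, multiplied by $2\sqrt\ell$, equals $B+G+H+Q$, where
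$$G=\frac1{\sqrt\ell}\sum_ts_tu_tw_t^T,\qquad H_{xy}=\frac1{\sqrt\ell}\sum_ts_t(1+u_{t,x}-w_{t,y}).$$
The sums run over the noise votes before replacement, so $(G,H)$ is independent of $B$. Given $B$, each entry of $Q$ has mean zero and variance at most $16\pi$.

By Markov's inequality, for large $L$ and small $\alpha$, each of the following fails with probability at most $1/16$:

1. $\|G\|_F\le4h$.
2. At most $ph^2/2$ cells have $|G+H|>L-1$.
3. $\|Q\|_F\le\beta h$.

With probability $1-o(1)$, the matrix with columns $s_tu_t$ has squared norm at most $C\ell$, and the conclusion of Lemma 4 holds for $G$ with $k\ge ch$. Also, Hoeffding's bound and (1) give $H\in C\sqrt{\ln h}\,K_0$ with probability $1-o(1)$. Condition on noise votes satisfying these two statements and items 1 and 2. For small $\eta$, every $P\in\eta\sqrt hK_0$ has $P-H\in\rho\sqrt kK_0$. So at least $ph^2/2$ cells satisfy
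$$|G+H|\le L-1\quad\text{and}\quad|G+H-P|\ge p.$$

In each such cell, independently and with probability at least $p/(6L)$ over $B$, the matrices $B+G+H$ and $B+P$ have opposite signs and absolute values at least $p/3$. Put $b=p^2/(24L)$. By the Chernoff bound, this occurs in at least $bh^2$ cells, except with probability $e^{-bh^2/4}$.

Take a Frobenius net of $\eta\sqrt hK_0$ of radius $\beta h$ and size at most $\exp(C\eta^2h^2/\beta^2)$. For small $\eta$, with probability $1-o(1)$, the preceding event holds at every net point. Let $M\in\eta\sqrt hK_0$ have nearest net point $P$. Under item 3, at most $18\beta^2h^2/p^2$ cells have $|Q|\ge p/3$ or $|M-P|\ge p/3$. Choose $\beta$ to make this less than $bh^2$. Then $B+G+H+Q$ and $B+M$ have opposite signs in some cell.

We can therefore fix $B$ so that, with probability at least $3/4$, the sign pattern of the sample's block does not occur in $B+\eta\sqrt hK_0$. Let $\mathcal R$ consist of all blocks whose sign pattern does not occur there. Choose $V$ with empirical distribution within total variation distance $\min\{\varepsilon/2,1/(100\ell)\}$ of $\mu_B$.

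By Observation 1 and the inequality $6\varepsilon\sqrt\ell\le\eta\sqrt h$, the rule $r_{\mathcal R}$ elects $a_1$ in every election near $V$. A sample from $\mu_B$ preserves the top cycle with probability at least $0.99$. Hence a sample from $V$ elects $a_2$ with probability at least $3/4-0.02>2/3$. ∎

## 4 Results on Upper Bounds

In this section, $n\ge8m^4/\varepsilon$. We draw $\ell$ votes uniformly with replacement and let $\widehat D$ be their average. Each algorithm produces the weighted or unweighted majority graph of an election near $V$, and applies the rule to it. The margin of victory then guarantees the correct winner.

The first lemma turns a small displacement in $K$ into actual vote changes.

**Lemma 9.** *Let $A\in D_V+\frac\varepsilon4K$ and $n'=(1-\varepsilon/2)n$. Let $M$ be a skew-symmetric integer matrix, entrywise within $2$ of $n'A$, whose off-diagonal entries have the parity of $n$. Then $M$ is the weighted majority graph of an election near $V$. In particular, if $A$ has no zero off the diagonal, its sign pattern is the majority graph of an election near $V$.*

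*Proof.* Let $\sigma_1,\dots,\sigma_n$ be the votes. Consider the nonempty polytope of vectors $t\in[0,1]^n$ with $\sum_it_i=n'$ and $\sum_it_i\sigma_i=n'D_V$. It has at most $m^2$ equality constraints, so a vertex has at most $m^2$ fractional coordinates. Keep the votes with $t_i=1$ at this vertex. There are at least $n'-m^2>n-\varepsilon n$ of them.

By Carathéodory's theorem, $n'(A-D_V)$ is a nonnegative combination of at most $m^2$ votes, with total weight $\varepsilon n'/4$. Add these votes with their weights rounded down. If necessary, add one more vote so that the number of votes has the parity of $n$.

Each margin now differs from the corresponding entry of $M$ by an even number of absolute value at most $2m^2+3$. The two votes realizing $E_{\{x\},\{y\}}$ change one margin by $2$ and preserve all others. Use such pairs to reach $M$. The total number of votes is at most
$$n'+\varepsilon n/4+1+\binom m2(2m^2+3)\le n-\varepsilon n/4+2m^4\le n.$$
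Fill the remaining places with pairs of opposite votes.

For the last assertion, obtain $M$ by rounding $n'A$ away from zero. ∎

The next lemma describes the sampling error. It needs no independence between different contests.

**Lemma 10.** *Except with probability $2e^{-\varepsilon^2\ell/576}$, there are a skew-symmetric matrix $G$ and an ordering $<$ of the candidates such that*
$$\widehat D-G\in D_V+\frac\varepsilon{12}K,\qquad\sum_{y>x}e^{\ell G_{xy}^2/8}\le2m\quad\text{for every }x.$$

*Proof.* Let $E=\widehat D-D_V$. Hoeffding's lemma gives $\mathbb Ee^{tE_{xy}}\le e^{t^2/(2\ell)}$. Averaging over a centered normal $t$ of variance $\ell/2$ gives $\mathbb Ee^{\ell E_{xy}^2/4}\le\sqrt2$. Call a sample *typical* if
$$\sum_{x\ne y}e^{\ell E_{xy}^2/4}\le4m^2.$$
By Markov's inequality, a sample is typical with probability at least $1/2$. By bounded differences, except with the stated probability, changing at most $\varepsilon\ell/24$ votes makes our sample typical. Let $G$ be the error matrix of the resulting sample. The first assertion follows.

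For every nonempty set $S$ of candidates, Cauchy–Schwarz gives
$$\sum_{x,y\in S,\ x\ne y}e^{\ell G_{xy}^2/8}\le2m|S|.$$
So some $x\in S$ contributes at most $2m$. Starting with all candidates, repeatedly remove such an $x$ and place it next in the ordering. ∎

### 4.1 Pairwise Voting Rules

**Theorem 5.** *Every pairwise rule has sample complexity $O((m+\log\frac1\delta)/\varepsilon^2)$. For a majoritarian rule and odd $\ell\ge C(m+\log\frac1\delta)/\varepsilon^2$, the winner of the sample is correct with probability at least $1-\delta$.*

*Proof.* Take $\ell\ge C(m+\log\frac1\delta)/\varepsilon^2$. With probability at least $1-\delta$, Lemma 10 applies and gives $\sum_{y>x}G_{xy}^2\le16m/\ell$ for every $x$. Applying Lemma 1(b) to the upper triangular part of $G$, we get
$$G\in56\sqrt{m/\ell}\,K\subseteq\tfrac\varepsilon6K.$$
Hence $\widehat D\in D_V+\frac\varepsilon4K$. Round $n'\widehat D$ as in Lemma 9 and apply the rule to the resulting weighted majority graph.

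If $\ell$ is odd, $\widehat D$ has no zero off the diagonal. By Lemma 9, the sample's own majority graph then belongs to an election near $V$. ∎

### 4.2 Majoritarian Voting Rules

The proof of Theorem 5 corrects the error in every contest. For a majoritarian rule, we need only correct errors that can change a sign. Random handicaps make these errors rare and spread them among the candidates. The algorithm is as follows.

1. Sample $\ell$ votes and compute $\widehat D$.
2. For each candidate $x$, independently draw $u_x$ uniformly from $[0,\varepsilon/12]$.
3. Form the tournament $T$ in which $x$ beats $y$ when $\widehat D_{xy}+u_x-u_y>0$.
4. Apply the voting rule to $T$.

Ties in step 3 have probability zero.

**Theorem 6.** *If $\ell\ge C(m^{2/3}+\log\frac1\delta)/\varepsilon^2$, then for every election $V$, with probability at least $1-\delta$, the tournament $T$ is the majority graph of an election near $V$. Consequently, every majoritarian rule has sample complexity $O((m^{2/3}+\log\frac1\delta)/\varepsilon^2)$.*

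*Proof.* Lemma 10 fails with probability at most $\delta/2$. Fix a sample for which it holds, together with $G$ and the ordering. Let $H_{xy}=u_x-u_y$ and $A=\widehat D-G+H$. By Lemma 1(a),
$$A\in D_V+\tfrac\varepsilon6K.$$
The tournament $T$ is the sign pattern of $A+G$. Define
$$F_{xy}=\begin{cases}G_{xy}&\text{if }x<y\text{ and }|A_{xy}|\le|G_{xy}|,\\0&\text{otherwise.}\end{cases}$$
Then $A+F-F^T$ also has sign pattern $T$. If every row of $F$ has length at most $\varepsilon/168$, Lemma 1(b) gives $F-F^T\in\frac\varepsilon{12}K$. In that case $A+F-F^T\in D_V+\frac\varepsilon4K$, and Lemma 9 proves the claim.

To bound the rows, fix $x$ and condition on $u_x$. For $y>x$, the entry $F_{xy}$ depends only on $u_y$, so these entries are independent. Each is nonzero with probability at most $24|G_{xy}|/\varepsilon$. Using $t\le2e^{t^2/16}$ with $t=\sqrt\ell\,|G_{xy}|$, we obtain
$$\begin{aligned}
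\mathbb E\exp\Big(\frac\ell{16}\sum_yF_{xy}^2\Big)
&\le\prod_{y>x}\Big(1+\frac{24|G_{xy}|}\varepsilon e^{\ell G_{xy}^2/16}\Big)\\
&\le\exp\Big(\frac{48}{\varepsilon\sqrt\ell}\sum_{y>x}e^{\ell G_{xy}^2/8}\Big)
\le\exp\Big(\frac{96m}{\varepsilon\sqrt\ell}\Big).
\end{aligned}$$
Put $q=\varepsilon^2\ell$. By Markov's inequality and a union bound, some row is longer than $\varepsilon/168$ with probability at most
$$m\exp\Big(\frac{96m}{\sqrt q}-\frac q{16\cdot168^2}\Big).$$
For $q\ge C(m^{2/3}+\log\frac1\delta)$, this is at most $\delta/2$. ∎

## 5 Conclusion

We determined the worst-case sample complexity of pairwise rules, and that of majoritarian rules for small margins of victory. For majoritarian rules, random handicaps save a factor of order $m^{1/3}$ over running the election on the sample. The following questions remain open.

- What is the worst-case sample complexity of majoritarian rules when $\varepsilon$ is a fixed constant? Theorems 4 and 6 still apply, but Theorems 2 and 3 do not.
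- Does a standard tournament solution, such as the bipartisan set with lexicographic tie-breaking, need polynomially many samples or benefit from handicaps?
- Do the upper bounds hold for every $n$? We use the size of the electorate only in Lemma 9.
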